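# Single-Pass Robust Mean Estimation in High Dimensions via Online Outlier Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust mean estimation from a stream of $n$ points in $\mathbb R^d$ with covariance at most $\sigma^2$, where an adversary replaces an $\epsilon$ fraction of the points and also chooses their order. Diakonikolas, Kane, Pensia and Pittas (2022) asked whether one pass and nearly linear memory suffice in this model. We show that they do up to a polylogarithmic factor in the error, and that such a factor is necessary. Our algorithm stores $O(d\log^4 n)$ numbers, does not know $\epsilon$, and has error $O(\sigma\sqrt\epsilon\log^4 n)$. Conversely, for fixed $\epsilon$ and $\gamma>0$, every single-pass algorithm with $d^{2-\gamma}$ bits of memory has error $\Omega(\sigma\sqrt{\gamma\epsilon\log d/\log\log d})$, however long the stream is. The algorithm rests on an online filter that bounds the spectral norm of the points it keeps while deleting nearly as few points as the best offline solution.

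## 1 Introduction

A small fraction of outliers can ruin the sample mean, and classical remedies such as the coordinate-wise median lose a factor that grows polynomially with the dimension. Efficient estimators that avoid this loss were found in [1, 2]. When the clean data have covariance at most $\sigma^2\mathrm{Id}$ and an $\epsilon$ fraction is corrupted, the optimal error $O(\sigma\sqrt\epsilon)$ is attainable [3, 4], even in nearly linear time [5]. These methods find directions of large variance, remove points that lie far out along them, and repeat. They store the data, which takes at least $d^2$ numbers.

Diakonikolas, Kane, Pensia and Pittas [6] obtained the optimal error in one pass with nearly linear memory, from a number of samples quadratic in $d$. They assume that the corrupted stream is i.i.d., so that a direction learned from one part of the stream can be used to clean the next. For an adversary who chooses both the outliers and the order, their method needs polylogarithmically many passes. They asked whether a single pass with nearly linear, or even subquadratic, memory is possible. The best single-pass guarantee we know of comes from splitting the coordinates into groups of size $k$ and storing a random sample for each group. It uses memory $\tilde O(dk/\epsilon)$ and has error $O(\sigma\sqrt{\epsilon d/k})$. Thus any polynomial saving in memory has cost a polynomial factor in the error.

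Our approach uses a tool from adaptive filtering. We attach random labels to the points and predict them online with the least mean squares (LMS) rule. The predictions become the labels of a second LMS stage, and so on. A set of points with small second moment receives only a small share of the predicted energy, so points with large predictions can be deleted safely. On the other hand, the $H^\infty$ inequality for LMS [7] shows that linear functions of the data pass through all stages with little distortion. If the cascade ends up suppressing every signal, the surviving points must therefore have small spectral norm.

Several ingredients come from earlier work. Liu, Deshmukh and Veeravalli [8] posed offline robust mean estimation as minimizing the number of deleted points under a spectral constraint, which needs no knowledge of $\epsilon$. We use their objective as the benchmark for our filter. Sketched outlier scores appear in [5, 6]. We also use the logarithmic bound for triangular truncation [9] and the randomized range finder [10]. Price and Xun [11] used a related dyadic argument for PCA on adversarial streams with a large spectral gap. Our lower bound combines a direct-sum argument in the style of [12] with a geometric bound on the growth of information, as in the query lower bounds for PCA in [13].

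Finally, we note that "online robust mean estimation" in [14] is a different problem, in which the coordinates arrive over time and memory is not restricted.

**Contributions**

- We give an online filter that keeps or deletes each point on arrival and stores $\tilde O(d)$ numbers. It deletes nearly the minimum number of points and exceeds the spectral constraint by a factor $O(\log^4 n)$ (Theorem 1, Corollary 1).
- We give a single-pass estimator for adversarially ordered streams with nearly linear memory and error $O(\sigma\sqrt\epsilon\log^4 n)$. For i.i.d. clean data it needs only $O(d\log d/\epsil on)$ samples (Theorem 2, Corollary 2).
- We prove that dimension-independent error is impossible with $d^{2-\gamma}$ bits (Theorem 3). Together with [6], this separates adversarially ordered streams from i.i.d. streams.

## 2 Objective function

We first fix the model and the notation. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_A$ for the coordinate projection onto an index set $A$. We assume that $n$ exceeds a large absolute constant, and put
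$$\ell=\lceil\log_2 n\rceil,\qquad R=12\ell .$$
The stream does not depend on the coins of the algorithm. Our algorithms know $n$ and $\sigma$ and use exact real arithmetic.

**Definition 1** ($\epsilon$-corrupted stream). Draw $n$ i.i.d. points from a distribution on $\mathbb R^d$. An adversary inspects them, replaces at most $\epsilon n$ of them by arbitrary vectors, and presents the result in any order.

**Definition 2** (Good stream). A stream $x_1,\dots,x_n$ is $(\epsilon,\sigma)$-good around $\mu$ if there is a set $\mathcal I$ of at least $(1-\epsilon)n$ indices, called inliers, with
$$\sum_{t\in\mathcal I}(x_t-\mu)(x_t-\mu)^\top\preceq\sigma^2n\,\mathrm{Id},\qquad \Big\|\sum_{t\in\mathcal I}(x_t-\mu)\Big\|\le\sigma n\sqrt\epsilon .$$

In this section the center is fixed at the origin. Let $x_1,\dots,x_N$, with $N\le n$, be the rows of a matrix $X$. The objective of [8] is then
$$\mathrm{OPT}=\min\Big\{|\mathcal D| :\ \sum_{t\notin\mathcal D}x_tx_t^\top\preceq\alpha^2\,\mathrm{Id}\Big\}.\tag{1}$$
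We want to decide whether $t\in\mathcal D$ when $x_t$ arrives. Later the center will be known only roughly, and the next definition allows for this.

**Definition 3** (Regular set). A set $\mathcal I\subseteq[N]$ is $(\alpha,\phi)$-regular if $x_t=g_t+h_t$ for $t\in\mathcal I$, where $\sum_{t\in\mathcal I}g_tg_t^\top\preceq\alpha^2\mathrm{Id}$ and $\sum_{t\in\mathcal I}\|h_t\|^2\le\phi^2$.

Subsets of regular sets are regular.

Given $A\subseteq[N]$, $\theta>0$ and labels $a\in\mathbb R^N$, the LMS rule starts from $y_1=0$. For $t\in A$ it computes
$$b_t=\langle x_t,y_t\rangle,\qquad y_{t+1}=y_t+\theta^{-1}(a_t-b_t)x_t .$$
For $t\notin A$ it sets $b_t=0$ and $y_{t+1}=y_t$. The map $a\mapsto b$ is linear, and we denote it by $F_A$.

**Lemma 1.** Suppose that $\|x_t\|^2\le\theta/2$ for all $t$.

(a) For all $a$ and $v$, $\ \|F_Aa-P_AXv\|^2\le\theta\|v\|^2+\|a-P_AXv\|^2$. In particular $\|F_A\|\le1$.

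(b) If $\mathcal I$ is $(\alpha,\phi)$-regular, then every matrix $T$ with $N$ rows satisfies
$$\|P_{\mathcal I}F_AT\|_F^2\le\delta\|T\|_F^2+\frac{2\phi^2}{\theta}\|T\|^2,\qquad\text{where }\ \delta=\frac{4\ell^2\alpha^2\|X\|^2}{\theta^2}.\tag{2}$$

*Proof.* Replace $x_t$ by $0$ for $t\notin A$, and $\mathcal I$ by $\mathcal I\cap A$. With $c_t=\langle x_t,v\rangle$, expanding the update gives
$$\theta\|y_{t+1}-v\|^2-\theta\|y_t-v\|^2=(a_t-c_t)^2-(b_t-c_t)^2-\Big(1-\frac{\|x_t\|^2}{\theta}\Big)(a_t-b_t)^2 .$$
Summing proves (a), which is the inequality of [7]. Taking $v=0$ also gives
$$\|y_t\|^2\le\|a\|^2/\theta\ \text{ for all }t,\qquad\|a-b\|^2\le2\|a\|^2.\tag{3}$$

For (b), write $P_{\mathcal I}F_A=F^g+F^h$, where the two maps send $a$ to $(\langle g_t,y_t\rangle)_{t\in\mathcal I}$ and $(\langle h_t,y_t\rangle)_{t\in\mathcal I}$. By (3), row $t$ of $F^h$ has norm at most $\|h_t\|/\sqrt\theta$. Hence $\|F^h\|_F^2\le\phi^2/\theta$.

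Let $G$ have rows $g_t$ for $t\in\mathcal I$ and zero rows elsewhere. Then
$$F^ga=\theta^{-1}\,\mathrm{tri}(GX^\top)(a-b),$$
where $\mathrm{tri}$ keeps the entries $(t,s)$ with $s<t$. Every $N\times N$ matrix $B$ satisfies $\|\mathrm{tri}(B)\|\le\ell\|B\|$. To see this, group the pairs $s<t$ by the highest binary digit in which $s-1$ and $t-1$ differ. Each of the at most $\ell$ groups is a direct sum of submatrices of $B$.

By (3), it follows that $\|F^g\|\le\sqrt2\,\ell\alpha\|X\|/\theta$. Finally,
$$\|P_{\mathcal I}F_AT\|_F^2\le2\|F^g\|^2\|T\|_F^2+2\|F^h\|_F^2\|T\|^2,$$
which gives (2). ∎

> **Algorithm 1** $\ \mathrm{Cascade}(\theta,\tau)$
>
> **Input:** $x_1,\dots,x_N$ with $\|x_t\|^2\le\theta/2$, and $0<\tau\le n^7$.
>
> **Initialize:** $A_1=[N]$ and $T_1=\mathrm{Id}$.
>
> **For** $j=1,\dots,R$, with $\tau_j=2^{j-R}\tau$:
>
> Step 1: Draw a fresh standard Gaussian matrix $Z_j\in\mathbb R^{N\times2}$.
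>
> Step 2: Put each $t\in A_j$ in $A_{j+1}$ with probability $\exp\big(-\tfrac{\tau_j}{2}\|(F_{A_j}T_jZ_j)_t\|^2\big)$, where the subscript $t$ denotes a row.
>
> Step 3: Set $T_{j+1}=P_{A_{j+1}}F_{A_j}T_j$.
>
> **Output:** Keep $A_{R+1}$ and delete $\mathcal D=[N]\setminus A_{R+1}$.

The algorithm runs online, and the matrices $T_j$ are never formed. For each $i\le j$, keep two LMS states in $\mathbb R^d$, which carry the two columns of $Z_j$ through stage $i$. When $x_t$ arrives, draw row $t$ of every $Z_j$ and use these rows as the labels of stage 1. At stage $i$, compute the predictions for all $j\ge i$ and update the states. The predictions for $j=i$ decide whether the point survives. If it does, the other predictions become its labels at stage $i+1$.

This uses $R(R+1)$ vectors. Write $T=T_{R+1}$ and $P=P_{A_{R+1}}$. For any further label sequence $w$, the entries of $Tw$ can be computed online with $R$ more vectors.

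**Lemma 2.** Algorithm 1 has the following properties.

(a) Always, $\|(T-P)X\|\le\sqrt{R\theta}$.

(b) $\mathbb E\|T\|_F^2\le N/\tau$.

(c) Let $\kappa=\mathbb E|\mathcal D|+n^{-4}$. For every $(\alpha,\phi)$-regular set $\mathcal I$, with $\delta$ as in (2),
$$\mathbb E|\mathcal D\cap\mathcal I|\le2\delta\kappa+\frac{4\phi^2}{\theta}\min\{\tau,\kappa\}.$$

*Proof.* For a unit vector $v$, let $e_j=\|T_jXv-P_{A_j}Xv\|^2$. Then $e_1=0$, and Lemma 1(a) gives
$$e_{j+1}\le\|F_{A_j}T_jXv-P_{A_j}Xv\|^2\le\theta+e_j .$$
This proves (a).

Condition on all the randomness of the stages before $j$. This fixes $A_j$ and $T_j$, and leaves $Z_j$ standard Gaussian. Put $s_t=\tau_j\|(F_{A_j}T_j)_t\|^2$. A point $t\in A_j$ survives stage $j$ with probability
$$\mathbb E\exp(-s_t\chi_2^2/2)=\frac1{1+s_t}.$$
The conditional expectations of $\tau_j\|T_{j+1}\|_F^2$ and of $|A_j\setminus A_{j+1}|$ therefore both equal $\sum_t s_t/(1+s_t)$. Hence
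$$\tau_j\,\mathbb E\|T_{j+1}\|_F^2=\mathbb E|A_j\setminus A_{j+1}|.\tag{4}$$
The case $j=R$ proves (b).

The conditional expected number of points of $\mathcal I$ deleted at stage $j$ is at most
$$\sum_{t\in\mathcal I}s_t\le\delta\tau_j\|T_j\|_F^2+\frac{2\phi^2}{\theta}\tau_j\|T_j\|^2,$$
by (2). Since $\tau_1N\le2n^{-4}$ and $\tau_{j+1}=2\tau_j$, (4) gives $\sum_j\tau_j\mathbb E\|T_j\|_F^2\le2\kappa$. Since $\|T_j\|\le\min\{1,\|T_j\|_F\}$, we also have $\sum_j\tau_j\mathbb E\|T_j\|^2\le2\min\{\tau,\kappa\}$. Summing over $j$ proves (c). ∎

The quantity $\delta$ depends on $\|X\|$, so one cascade only reduces $\|X\|^2$ to roughly its square root. We therefore connect several cascades in series.

**Theorem 1.** Let $\alpha>0$, $\phi\ge0$ and $0<\eta\le1/2$. There is an online algorithm $\mathrm{Filter}(\alpha,\phi,\eta)$ that stores $O(\ell^2\log\ell)$ vectors and deletes a set $\mathcal D$ with the following properties.

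(a) On every input, with probability at least $1-n^{-5}$,
$$\Big\|\sum_{t\notin\mathcal D}x_tx_t^\top\Big\|=O\Big(\frac{\ell^4\alpha^2+\ell\phi^2}{\eta}\Big).$$

(b) Every $(\alpha,\phi)$-regular set $\mathcal I$ satisfies $\mathbb E|\mathcal D\cap\mathcal I|\le\eta\,\mathbb E|\mathcal D|+n^{-3}$.

*Proof.* Put
$$\theta_*=\frac{64R\ell^2\alpha^2+8\phi^2}{\eta},\qquad\theta_i=n^{2^{-i}}\theta_*,\qquad r=\lceil\log_2\ell\rceil .$$
First delete every point with $\|x_t\|^2>\theta_*/2$. No point of a regular set is lost, since its squared norm is at most $2\alpha^2+2\phi^2$. Then run $\mathrm{Cascade}(\theta_i,n^7)$ for $i=1,\dots,r$, each on the survivors of the previous one and with independent randomness. Let $X_i$ be the matrix of survivors of cascade $i$, and let $X_0$ be the input of the first.

Deterministically, $\|X_i\|^2\le n\theta_*/2$ for all $i$. In particular $\|X_0\|^2\le4R\theta_0$. By Lemma 2(b) and Markov's inequality, the matrix $T$ of cascade $i$ has $\|T\|_F^2\le1/n$ with probability at least $1-n^{-5}$. On that event Lemma 2(a) gives
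$$\|X_i\|\le\sqrt{R\theta_i}+\|T\|\,\|X_{i-1}\|\le2\sqrt{R\theta_i}.$$
Since $\theta_r\le2\theta_*$, this proves (a).

Now condition on the input of cascade $i$. If $\|X_{i-1}\|^2\le4R\theta_{i-1}$, then
$$\delta\le\frac{16R\ell^2\alpha^2\theta_{i-1}}{\theta_i^2}=\frac{16R\ell^2\alpha^2}{\theta_*}\le\frac\eta4,\qquad\frac{4\phi^2}{\theta_i}\le\frac\eta2 .$$
By Lemma 2(c), the expected number of points of $\mathcal I$ that this cascade deletes is at most $\eta$ times its expected number of deletions, plus $n^{-4}$. The bound on $\|X_{i-1}\|$ fails with probability at most $n^{-5}$, which contributes at most another $n^{-4}$. Summing over $i$ and using $2r\le n$ proves (b). ∎

**Remark 1.** Each stage uses its own random labels. If one sketch drove all the deletions, the surviving points would depend on that sketch, and a small sketched output would no longer certify a small matrix $T$.

**Corollary 1.** $\mathrm{Filter}(\alpha,0,\eta)$ deletes at most $(\mathrm{OPT}+n^{-3})/(1-\eta)$ points in expectation. With probability at least $1-n^{-5}$, the points it keeps satisfy the constraint in (1) up to a factor $O(\ell^4/\eta)$.

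*Proof.* Apply Theorem 1 with $\mathcal I$ the complement of an optimal solution of (1), and use $|\mathcal D|\le\mathrm{OPT}+|\mathcal D\cap\mathcal I|$. ∎

## 3 Algorithm

To estimate an unknown mean we must also supply the filter with a center. We first show that a coarse center is enough, and then show how to find one.

### 3.1 General framework

The following lemma is proved in Section 3.2.

**Lemma 3.** There are an absolute constant $C_0$ and a single-pass algorithm $\mathrm{Center}(\alpha)$, storing $O(\ell^4)$ vectors, with the following guarantee. Suppose that a stream of known length $N\le n$ has a set $\mathcal I$ of at least $2N/3$ indices with $\sum_{t\in\mathcal I}(x_t-\mu)(x_t-\mu)^\top\preceq\alpha^2\mathrm{Id}$. Then with probability at least $1-n^{-2}$ the output $m$ satisfies $\|m-\mu\|\le C_0\ell^3\alpha/\sqrt N$.

Divide the stream into epochs $E_k=\{t\le n:2^k\le t<2^{k+1}\}$ for $k\ge0$. Set
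$$\alpha=\sigma\sqrt n,\qquad\rho_k=\frac{C_0\ell^3\alpha}{\sqrt{2^{k-1}}},\qquad\phi=\sqrt2\,C_0\ell^3\alpha,$$
so that $2^k\rho_k^2=\phi^2$.

> **Algorithm 2** Single-Pass Robust Mean Estimation
>
> **Input:** The stream $x_1,\dots,x_n$ and the bound $\sigma$.
>
> Step 1: Run $\mathrm{Center}(\alpha)$ on the whole stream to obtain $m_*$. For each $k\ge1$, also run it on $E_{k-1}$ to obtain $m_k$.
>
> Step 2: During each epoch $E_k$ with $k\ge1$, run $\mathrm{Filter}(\alpha,\phi,1/2)$ on the vectors $x_t-m_k$. Record the number and the sum of the points $x_t$ that it keeps.
>
> Step 3: At the end, retain the epochs with $\|m_k-m_*\|\le2\rho_k$. Let $\mathcal K$ be the set of kept points in these epochs.
>
> **Output:** The average of the points in $\mathcal K$ if $|\mathcal K|\ge n/2$, and $m_*$ otherwise.

Steps 1 and 2 run in the same pass, with independent randomness.

**Theorem 2.** Let $1/n\le\epsilon\le1/3$, and let the stream be $(\epsilon,\sigma)$-good around $\mu$. With probability at least $0.9$, the output $\hat\mu$ of Algorithm 2 satisfies
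$$\|\hat\mu-\mu\|=O(\sigma\sqrt\epsilon\,\log^4n).$$

*Proof.* Call epoch $k$ *late* if $2^{k-1}\ge3\epsilon n$. The other epochs contain fewer than $12\epsilon n$ points in total. If $k$ is late, at most a third of $E_{k-1}$ consists of outliers.

By Lemma 3, with probability at least $1-(\ell+1)n^{-2}$ we have $\|m_*-\mu\|\le C_0\ell^3\sigma$ and $\|m_k-\mu\|\le\rho_k$ for all late $k$. Condition on such an outcome of Step 1. Since $C_0\ell^3\sigma\le\rho_k$, every late epoch is retained, and every retained epoch has $\|m_k-\mu\|\le3\rho_k$.

In a late epoch, the inliers form an $(\alpha,\phi)$-regular set, with $g_t=x_t-\mu$ and $h_t=\mu-m_k$. By Theorem 1(b), the expected number of inliers deleted there is at most the number of outliers in that epoch plus $2n^{-3}$. The sum over the late epochs is at most $2\epsilon n$. By Markov's inequality, with probability at least $0.95$,
$$|\mathcal I\setminus\mathcal K|\le40\epsilon n+12\epsilon n=52\epsilon n.\tag{5}$$

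With probability at least $1-\ell n^{-5}$, Theorem 1(a) holds in every epoch. Then
$$\Big\|\sum_{t\in\mathcal K}(x_t-\mu)(x_t-\mu)^\top\Big\|\le\sum_{k\text{ retained}}\Big(O(\ell^4\alpha^2+\ell\phi^2)+2\cdot2^k(3\rho_k)^2\Big)=O(\ell^8\sigma^2n).\tag{6}$$
Write the sum over $\mathcal K$ as the sum over $\mathcal I$, minus the sum over $\mathcal I\setminus\mathcal K$, plus the sum over $\mathcal K\setminus\mathcal I$. Definition 2, (5), (6) and the Cauchy–Schwarz inequality give
$$\Big\|\sum_{t\in\mathcal K}(x_t-\mu)\Big\|\le\sigma n\sqrt\epsilon+\sqrt{52\epsilon n}\cdot\sigma\sqrt n+\sqrt{\epsilon n}\cdot O(\ell^4\sigma\sqrt n).$$
This proves the claim when $|\mathcal K|\ge n/2$. Otherwise (5) forces $53\epsilon>1/2$, and $m_*$ has error at most $C_0\ell^3\sigma=O(\ell^3\sigma\sqrt\epsilon)$. ∎

**Remark 2.** Algorithm 2 does not use $\epsilon$. When $\epsilon$ is known, subsampling removes the dependence on $n$, as follows.

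**Corollary 2.** Let $0<\epsilon\le1/12$ and $n\ge n':=\lceil Cd\ln(2d)/\epsilon\rceil$, for a large absolute constant $C$. Consider an $\epsilon$-corrupted stream from a distribution with mean $\mu$ and covariance at most $\sigma^2\mathrm{Id}$. A single-pass algorithm storing $O(d\log^4(d/\epsilon))$ numbers attains error $O(\sigma\sqrt\epsilon\log^4(d/\epsilon))$ with probability at least $0.85$.

*Proof.* Run Algorithm 2 on a uniformly random set of $n'$ positions. The clean points behind these positions are i.i.d. For a clean point $x$, let
$$z=(x-\mu)\,\mathbf 1\{\|x-\mu\|^2\le\sigma^2d/\epsilon\}.$$
The indicator vanishes with probability at most $\epsilon$, so $\|\mathbb Ez\|\le\sigma\sqrt\epsilon$ by the Cauchy–Schwarz inequality. For large $C$, the following hold together with probability at least $0.95$.

- At most $2\epsilon n'$ of the sampled points are truncated, and at most $2\epsilon n'$ were replaced (Chernoff bounds).
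- $\|\sum z\|\le2\sigma n'\sqrt\epsilon$ (Chebyshev's inequality, since the total variance is at most $n'd\sigma^2$).
- $\sum zz^\top\preceq2\sigma^2n'\,\mathrm{Id}$ (the matrix Chernoff bound [15], with failure probability at most $d(e/4)^{\epsilon n'/d}$).

The replaced points contribute a vector of norm at most $\sqrt{2\epsilon n'}\sqrt{2\sigma^2n'}=2\sigma n'\sqrt\epsilon$ to $\sum z$. Taking as inliers the points that are neither truncated nor replaced, the subsample is $(4\epsilon,2\sigma)$-good around $\mu$. Theorem 2 applies. ∎

### 3.2 Solving Step 1 of Algorithm 2

Repeatedly filtering and recentering does not suffice. By Theorem 1, the bound on the error of the center is multiplied by about $\sqrt{\epsilon\ell}$ each time, which is not a contraction for constant $\epsilon$.

We instead build a low-dimensional subspace that passes close to $\mu$. The basic step runs the cascade with a small $\tau$. Most inliers then survive even when they share a large common offset, and the offset can be recovered from $T$.

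**Lemma 4.** There are an absolute constant $C_1$ and a single-pass algorithm $\mathrm{Reduce}(\alpha,D)$ that stores $O(\ell^3)$ vectors and outputs $O(\ell^2)$ linear combinations of its inputs, with the following guarantee. Suppose that the input has length $L\le n$, and that at least $L/2$ of the points have the form $\Delta+g_t$ with $\sum g_tg_t^\top\preceq\alpha^2\mathrm{Id}$. Suppose also that
$$\|\Delta\|\le D,\qquad L\ge C_1\ell,\qquad D\sqrt L\ge C_1\ell^{5/2}\alpha .$$
Then with probability at least $1/2$, the span $V$ of the output satisfies $\mathrm{dist}(\Delta,V)\le D/4$.

*Proof.* Put
$$\phi=D\sqrt L,\qquad\theta=\frac{\phi^2}{576R},\qquad\tau=\frac{L\theta}{400\phi^2},\qquad k=\lceil C_2\ell^2\rceil,$$
where $C_2$ is a large absolute constant. The algorithm has three parts, which run in the same pass.

1. Apply $\mathrm{Filter}(\alpha,\phi,1/100)$, and also delete the points with $\|x_t\|^2>\theta/2$. Let $X$ be the matrix of survivors.
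2. Apply $\mathrm{Cascade}(\theta,\tau)$ to $X$, with resulting matrices $T$ and $P$.
3. For an independent standard Gaussian matrix $W$ with $2k$ columns, accumulate $X^\top TW$ and output its columns.

Call the points of the form $\Delta+g_t$ inliers. They form an $(\alpha,\phi)$-regular set. The filter deletes at most $L/100+n^{-3}$ of them in expectation. The norm test deletes none, because $2\alpha^2+2\phi^2/L\le\theta/2$ for large $C_1$.

With probability at least $1-n^{-5}$ we have $\|X\|^2=O(\ell^4\alpha^2+\ell\phi^2)=O(\ell\phi^2)$. On this event, $\delta=O(\ell^5\alpha^2/\phi^2)\le1/400$ for large $C_1$. Lemma 2(c) with $\kappa\le2L$ then bounds the expected number of inliers deleted by the cascade by
$$4\delta L+4\phi^2\tau/\theta\le L/50 .$$
In total, at most $L/25$ inliers are lost in expectation. So at least $L/4$ survive with probability at least $0.84$. By Lemma 2(b), $\|T\|_F^2\le10L/\tau=O(\ell)$ with probability at least $0.9$.

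Let $\Pi$ be the orthogonal projection onto the column space of $TW$, and let $\sigma_j$ be the singular values of $T$. Theorem 10.6 of [10], with target rank and oversampling both equal to $k$, states that
$$\mathbb E_W\|(\mathrm{Id}-\Pi)T\|\le\Big(1+\sqrt{\tfrac{k}{k-1}}\Big)\sigma_{k+1}+\frac{e\sqrt{2k}}{k}\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}.$$
(If $T$ has fewer than $2k$ columns, the left side is zero.) The right side is at most $7\|T\|_F/\sqrt k$. Hence $\|(\mathrm{Id}-\Pi)T\|\le70\|T\|_F/\sqrt k$ with probability at least $0.9$.

All these events hold together with probability at least $1/2$. For large $C_2$ they imply $\|(\mathrm{Id}-\Pi)T\|\,\|X\|\le\phi/24$.

Let $v$ be a unit vector orthogonal to $V$. Since $PT=T$, we have $(TW)^\top PXv=(X^\top TW)^\top v=0$, and so $\Pi PXv=0$. By Lemma 2(a),
$$\|PXv\|=\|(\mathrm{Id}-\Pi)PXv\|\le\|(\mathrm{Id}-\Pi)T\|\,\|X\|+\sqrt{R\theta}\le\phi/12 .$$
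The surviving inliers give $\|PXv\|\ge\frac12\sqrt L\,|\langle\Delta,v\rangle|-\alpha$. Since $\alpha\le\phi/24$, we conclude that $|\langle\Delta,v\rangle|\le D/4$. ∎

*Proof of Lemma 3.* We first find a linear subspace $U$ with
$$\dim U=O(\ell^4),\qquad\mathrm{dist}(\mu,U)=O(\ell^3\alpha/\sqrt N).\tag{7}$$
Let $B=\lceil C_3\ell\rceil$ for a large absolute constant $C_3$, and let $L=\lfloor N/B\rfloor$. If $L<C_1\ell$, then $N=O(\ell^2)$, and we let $U$ be the span of all the points. It contains the average of the inliers, which is within $\alpha/\sqrt{|\mathcal I|}$ of $\mu$.

Otherwise, start with $U=\{0\}$ and process the first $B$ consecutive segments of length $L$. In each segment, project the points onto $U^\perp$ and run $\mathrm{Reduce}(\alpha,2^{-i}\alpha)$ on them for every $i=0,\dots,\ell$. At the end of the segment, add to $U$ all the outputs and one uniformly random point of the segment. This gives the dimension bound in (7).

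Call a segment *useful* if at least half of its points are inliers. There are at most $B(L+1)/3$ outliers, so at least $B/4$ segments are useful. Let $\rho=\mathrm{dist}(\mu,U)$, which never increases, and put
$$\rho_{\min}=C_1\ell^{5/2}\alpha/\sqrt L=O(\ell^3\alpha/\sqrt N).$$
Conditionally on the past, a useful segment makes progress with probability at least $1/2$, in the following sense.

- If $\rho>\alpha$, the random point is an inlier with probability at least $1/2$. Afterwards $\rho\le\alpha$.
- If $\rho_{\min}<\rho\le\alpha$, one of the scales $D=2^{-i}\alpha$ satisfies $\rho\le D<2\rho$. Apply Lemma 4 with $\Delta$ the projection of $\mu$ onto $U^\perp$. With probability at least $1/2$, the new distance is at most $D/4<\rho/2$.

After $\ell+1$ successes, $\rho\le\rho_{\min}$. By a Chernoff bound, (7) holds with probability at least $1-n^{-3}$ for large $C_3$.

It remains to estimate the projection of $\mu$ onto $U$. Store $\lceil C_4\ell\rceil$ points sampled uniformly with replacement from the stream, independently of $U$, and project them onto $U$ at the end. Let $\Pi_U$ denote this projection, and call a point *near* if
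$$\|\Pi_U(x_t-\mu)\|\le\lambda:=\alpha\sqrt{20\dim U/N}.$$
Since $\sum_{t\in\mathcal I}\|\Pi_U(x_t-\mu)\|^2\le\alpha^2\dim U$, at least a fraction $2/3-1/20>0.6$ of the stream is near. For large $C_4$, more than half of the sample is near with probability at least $1-n^{-3}$.

Among the projected sample points, output the center of the smallest ball that contains more than half of them. This ball has radius at most $2\lambda$ and contains a near point. The output is therefore within $3\lambda=O(\ell^2\alpha/\sqrt N)$ of $\Pi_U\mu$. Together with (7), this proves the lemma. ∎

### 3.3 Complexity analysis

A cascade stores $O(\ell^2)$ vectors, and the filter consists of $O(\log\ell)$ cascades. Reduce carries $2k=O(\ell^2)$ further label sequences through $R$ stages, so it stores $O(\ell^3)$ vectors. Center runs $\ell+1$ copies of Reduce at a time and keeps an orthonormal basis of $U$, for a total of $O(\ell^4)$ vectors.

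At any moment, Algorithm 2 runs two copies of Center and one filter, and it keeps two vectors and a count for each finished epoch. Its memory is therefore $O(d\log^4n)$ numbers. Each point costs $O(d\log^4n)$ operations, and the bases are updated $O(\ell^2)$ times in all. The running time is $nd\,\mathrm{polylog}(n)$.

## 4 Lower Bound

We now show that the error must grow with the dimension. Here an algorithm keeps $S$ bits between consecutive points, and its output is determined by its final state and its random bits. Its computation and randomness are unrestricted, and it may know $n$, $\epsilon$ and $\sigma$.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Fix $\epsilon\in(0,1/3]$ and $\gamma\in(0,1)$. Let $d$ be sufficiently large and let $n\ge d^2$. For every single-pass algorithm with $S\le d^{2-\gamma}$, there are a distribution with mean $\mu$ and covariance at most $\sigma^2\mathrm{Id}$, and an adversary as in Definition 1, such that with probability at least $0.9$,
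$$\|\hat\mu-\mu\|\ge c\,\sigma\sqrt{\frac{\gamma\,\epsilon\ln d}{\ln\ln d}} .$$

The hard stream consists of $p$ blocks. Each block alone is pure Gaussian noise, but the outliers of all the blocks lean in a common hidden direction. Put
$$q=\lceil2/\epsilon\rceil,\qquad p=\Big\lfloor\frac{\gamma\ln d}{8\ln\ln d}\Big\rfloor,\qquad N=q\Big\lfloor\frac d{pq}\Big\rfloor,\qquad\nu=\frac Nq\Big(1-\frac1q\Big).$$
For large $d$, we have $d/2\le pN\le d$ and $d/\nu\le3pq$.

Split $[N]$ into groups of $q$ indices, and mark one uniformly random index in each group, independently. Define the unit vector
$$s=\big(\mathbf 1_{\rm marked}-\tfrac1q\mathbf 1\big)/\sqrt\nu .$$
Let $X\in\mathbb R^{N\times d}$ and $g\in\mathbb R^d$ be standard Gaussian, with $X,s,g$ independent, and put
$$v=(X^\top s+g)/\sqrt2.\tag{8}$$
Then $v$ is standard Gaussian and independent of $s$. Given $(v,s)$, we may write
$$X=\frac{sv^\top}{\sqrt2}+\Big(\mathrm{Id}-\big(1-\tfrac1{\sqrt2}\big)ss^\top\Big)G\tag{9}$$
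with $G$ standard Gaussian.

The next lemma, proved in the Appendix, limits what a short state can learn from one block. We write $I(\cdot\,;\cdot)$ for mutual information in nats.

**Lemma 5.** Let $M'$ be a finitely valued random variable that is conditionally independent of $(X,s,g)$ given $v$. Let $M$ be a function of $(M',X)$ with at most $2^S$ values. Then, for an absolute constant $C$ and every integer $1\le K\le N$,
$$I(v;M)\le\frac SK+C\,\frac d\nu\,\big(I(v;M')+K\big).$$

*Proof of Theorem 3.* By scaling we may take $\sigma=5$. Draw a standard Gaussian $v$. Given $v$, draw $p$ independent copies $(X_j,s_j,g_j)$ from the conditional law defined by (8), and let $G_j$ be as in (9).

Subtract from each $X_j$ its average row, and call the resulting $pN$ rows *atoms*. The stream lists the atoms in order, block by block, each repeated $\lfloor n/(pN)\rfloor$ times. It is padded with zeros to length $n$. Let $Q$ be the uniform distribution on the unmarked atoms, and let $\mu$ be its mean.

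*The stream is admissible.* The entries of $s_j$ sum to zero, and its unmarked entries all equal $-1/(q\sqrt\nu)$. By (9), every unmarked atom equals $-v/(q\sqrt{2\nu})$ plus a noise vector. The matrix of these noise vectors is obtained by applying a contraction to the stacked matrix of the $G_j$. The latter has norm at most $3\sqrt d$ with probability $1-o(1)$. There are at least $5d/12$ unmarked atoms, so on this event $Q$ has covariance at most $25\,\mathrm{Id}$.

Draw $n\ge d^2$ samples from $Q$. Each unmarked atom has expected count $\frac q{q-1}\cdot\frac n{pN}$, and $n/(pN)\ge d$. By a Chernoff bound, all of them appear at least $\lfloor n/(pN)\rfloor$ times with probability $1-o(1)$. These copies account for at least $(n-d)(1-1/q)\ge(1-\epsilon)n$ points. The adversary can therefore produce our stream.

*The mean determines $v$.* The atoms of a block sum to zero, so its $q\nu$ unmarked atoms sum to $-\sqrt\nu\,X_j^\top s_j$. By (9),
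$$\mu=-\frac{v+\xi}{q\sqrt{2\nu}},\qquad\xi=\frac1p\sum_jG_j^\top s_j\sim\mathcal N(0,\mathrm{Id}/p).$$
Put $\hat v=-q\sqrt{2\nu}\,\hat\mu$. With probability $1-o(1)$ we have $\|\xi\|\le2\sqrt{d/p}$. Since $pq\nu\le d$, on that event and for large $d$,
$$\|\hat\mu-\mu\|\le\tfrac18\sqrt{p/q}\quad\Longrightarrow\quad\|\hat v-v\|\le\tfrac18\sqrt{2d}+\|\xi\|\le\tfrac14\sqrt d.\tag{10}$$

*The algorithm cannot estimate $v$.* Fix its random bits, and assume without loss of generality that $S=\lfloor d^{2-\gamma}\rfloor$. Let $M_j$ be its state after block $j$, and let $I_j=I(v;M_j)$, with $I_0=0$. Apply Lemma 5 with $K=\lceil\sqrt S\rceil$, which is at most $N$ for large $d$. Since $d/\nu\le3pq$, for large $d$ we obtain
$$I_j\le(\ln d)^2\big(I_{j-1}+\sqrt S\big).$$
Hence $I_p\le2(\ln d)^{2p}\sqrt S\le2d^{1-\gamma/4}$.

Every ball of radius $\sqrt d/4$ has standard Gaussian measure at most $\Pr(\chi^2_d\le d/16)\le e^{-d/2}$. Fano's inequality therefore gives
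$$\Pr\big(\|\hat v-v\|\le\sqrt d/4\big)\le\frac{I_p+\ln2}{d/2}=o(1).$$
By (10), the error exceeds $\frac18\sqrt{p/q}$ with probability $1-o(1)$, uniformly over the random bits. By averaging, some fixed choice of atoms and marks satisfies the covariance bound and yields this error with probability at least $0.9$. Since $q\le3/\epsilon$, the theorem follows. ∎

## 5 Conclusion

We have answered the single-pass question of [6] for distributions with bounded covariance. Nearly linear memory suffices for error $\sigma\sqrt\epsilon\,\mathrm{polylog}(d/\epsilon)$ under adversarial corruption and ordering, while the dimension-independent error available for i.i.d. streams requires $d^{2-o(1)}$ bits.

Our bounds leave the exponent of the logarithm between $1/2$ and $4$. The upper bound counts exact real numbers, and we have not analyzed rounding. The lower bound uses a finitely supported distribution, so it does not rule out dimension-independent error when the clean data are Gaussian.

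## 6 Appendix

### 6.1 Proof of Lemma 5

For a random vector $Y$, let $\mathsf D(Y\mid W)$ be the expected relative entropy of the conditional law of $Y$ given $W$ with respect to the standard Gaussian law. This quantity does not decrease when we condition on more variables. It equals $I(Y;W)$ when $Y$ is standard Gaussian.

Put $J=I(v;M')$. By data processing, $I(X,s,g;M')\le J$. Since $(s,g)$ is independent of $X$,
$$I(s,g;X,M')=I(s,g;M'\mid X)\le J.\tag{11}$$

Given $(X,M')$, draw $K$ conditionally independent copies $(s_1,g_1),\dots,(s_K,g_K)$ of $(s,g)$. In this proof the subscripts index these copies, and not the blocks of the stream. Put $v_k=(X^\top s_k+g_k)/\sqrt2$. Each pair $(v_k,M)$ has the law of $(v,M)$.

Apply the Gram–Schmidt procedure to $s_1,\dots,s_K$, choosing a new direction by a fixed rule whenever there is a linear dependence. This gives orthonormal vectors $e_1,\dots,e_K$ such that $e_k$ is a function of $s_1,\dots,s_k$, the vector $s_k$ lies in the span of $e_1,\dots,e_k$, and $\langle s_k,e_k\rangle\ge0$. Let $\Pi_k$ be the projection onto the span of $e_1,\dots,e_{k-1}$. Then
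$$\|s_k-e_k\|^2=2-2\sqrt{1-\|\Pi_ks_k\|^2}\le2\|\Pi_ks_k\|^2.\tag{12}$$
Put $w_k=X^\top e_k$ and $u_k=X^\top(s_k-e_k)$, so that $v_k=\big(w_k+(g_k+u_k)\big)/\sqrt2$.

*Step 1: some $w_k$ is nearly independent of $M$.* Write $\mathbf s=(s_1,\dots,s_K)$. Conditional independence and (11) give
$$I(X;\mathbf s)\le I(X,M';\mathbf s)\le\sum_kI(X,M';s_k)\le KJ .$$
Hence $\mathsf D(X\mid\mathbf s,M)=I(X;\mathbf s,M)\le KJ+S$.

For fixed $\mathbf s$, the map $X\mapsto(w_1,\dots,w_K)$ sends the standard Gaussian law to a product of standard Gaussian laws. Relative entropy with respect to a product law is superadditive, so $\sum_k\mathsf D(w_k\mid\mathbf s,M)\le KJ+S$. We may therefore fix an index $k$ with
$$\mathsf D(w_k\mid M)\le J+S/K.\tag{13}$$

*Step 2: $u_k$ is small.* Fix $z\in\mathbb R^N$. The variable $\sqrt\nu\langle z,s\rangle$ is a sum of independent centered terms, one for each group. Each term lies in an interval of length at most $\sqrt2$ times the norm of $z$ on its group. By Hoeffding's lemma, $\mathbb E\,e^{\sqrt\nu\langle z,s\rangle}\le e^{\|z\|^2/4}$.

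Let $\Pi$ be a fixed projection of rank at most $K$, and let $\zeta$ be standard Gaussian. Then
$$\mathbb E\,e^{\nu\|\Pi s\|^2/2}=\mathbb E\,e^{\sqrt\nu\langle\Pi\zeta,s\rangle}\le\mathbb E\,e^{\|\Pi\zeta\|^2/4}\le2^{K/2}.$$
By conditional independence and (11), $I(s_k;s_1,\dots,s_{k-1})\le J$. The Donsker–Varadhan inequality now gives $\mathbb E\|\Pi_ks_k\|^2\le(2J+K)/\nu$.

The matrix $X$ is standard Gaussian with $N\le d$ rows, so $\Pr(\|X\|>2\sqrt d+t)\le e^{-t^2/2}$. Using (12) and $\|s_k-e_k\|^2\le2$,
$$\mathbb E\|u_k\|^2\le9d\,\mathbb E\|s_k-e_k\|^2+2\,\mathbb E\big[\|X\|^2\mathbf 1\{\|X\|>3\sqrt d\}\big]\le\frac{18d(2J+K)}\nu+O(1).\tag{14}$$

*Step 3: the noise $g_k$ absorbs $u_k$.* Let $W=(X,M',s_1,\dots,s_k)$. The variables $M$, $w_k$ and $u_k$ are functions of $W$. By conditional independence, the independence of $g$ and $s$, and (11),
$$\mathsf D(g_k\mid W)=I(g;X,M',s)=I(g;X,M'\mid s)\le J .$$
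Let $m=\mathbb E[g_k\mid W]$. A law with mean $m$ has relative entropy at least $\|m\|^2/2$ with respect to the standard Gaussian, so $\mathbb E\|m\|^2\le2J$. Translation preserves differential entropy, and hence
$$\mathsf D(g_k+u_k\mid W)=\mathsf D(g_k\mid W)+\mathbb E\langle m,u_k\rangle+\tfrac12\mathbb E\|u_k\|^2\le2J+\mathbb E\|u_k\|^2.\tag{15}$$

The map $(w,g)\mapsto(w+g)/\sqrt2$ sends the standard Gaussian law on $\mathbb R^{2d}$ to the standard Gaussian law on $\mathbb R^d$. Data processing and the chain rule give
$$I(v;M)=\mathsf D(v_k\mid M)\le\mathsf D(w_k\mid M)+\mathsf D(g_k+u_k\mid w_k,M)\le\mathsf D(w_k\mid M)+\mathsf D(g_k+u_k\mid W).$$
By (13), (14) and (15), this is at most
$$\frac SK+3J+\frac{18d(2J+K)}\nu+O(1).$$
Since $d/\nu\ge1$ and $K\ge1$, the lemma follows. ∎
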